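\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\renewcommand{\P}{\mathbb P}
\newcommand{\Crt}{\operatorname{Crt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Complexity of the Heavy-Tailed Spherical $p$-Spin Model:\\ A Fermi Gas of Monomials and a Mobility Edge at the Parisi Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the critical points of the pure spherical $p$-spin Hamiltonian, $p\ge3$, whose i.i.d.\ couplings are symmetric and have a density of bounded variation. For regularly varying tails of exponent $\alpha<2p$, we find the logarithm of the typical number of critical points above a level $u$, with its exact constant. The formula holds whenever $u$ is negligible compared with the largest coupling and exceeds the bulk scale by a power of the dimension. It is the entropy of a Fermi gas of disjoint monomials. At the bulk scale, we prove that $2+\varepsilon$ moments suffice for the quenched complexity above the threshold energy $E_\infty$ to equal the Gaussian one. For $2<\alpha<2p$ the Parisi energy $E_0$ is no longer the ground state energy, but it survives as a mobility edge: exponentially many delocalized critical points lie just below it, and none lie above it.
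\end{abstract}

\tableofcontents

\section{Introduction}

The complexity of a spin glass is the logarithm of the number of critical points of its Hamiltonian above a given energy. For the Gaussian spherical $p$-spin model, Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC} computed the mean number. Subag \cite{Sub} proved that the mean is typical between the threshold energy $E_\infty$ and the ground state energy $E_0$, which is given by the Parisi formula.

\medskip\noindent\textbf{The top of a heavy-tailed landscape.}
Kim \cite{K1} studied couplings with tail exponent $\alpha<2$. He reduced the free energy and the ground state to a model of non-intersecting monomials (NIM), in which the largest monomial wins. The same mechanism operates for all $\alpha<2p$ \cite{K2}, while $2p$ moments restore the Parisi formula \cite{SS}. These results describe the highest peak. As noted in \cite{K1}, the Gaussian methods that describe the rest of the landscape do not carry over.

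\medskip\noindent\textbf{Below the top.}
For the pure model with symmetric couplings whose density has bounded variation, we prove the following.
\begin{itemize}
\item Let $0<\alpha<2p$. At all polynomial scales strictly between the bulk and the ground state, the number of critical points is stretched exponential. We find the exact constant and its dependence on the index. A typical critical point is spread over many disjoint monomials.
\item With $2+\varepsilon$ moments, the quenched complexity above $E_\infty$ is the Gaussian one. The complexity is therefore universal far beyond the range of the Parisi formula.
\item Under the same moment assumption, $E_0$ is the highest energy reached by delocalized critical points. For $2<\alpha<2p$ there are many localized ones above it.
\end{itemize}

\medskip\noindent\textbf{Context and related works.}
The closest results on non-Gaussian complexity concern the mean number of critical points and light tails. Chen, Lu and Sen \cite{CLS} proved annealed universality for strictly sub-Gaussian disorder with a Gaussian component. Kim \cite{K3} proved universality of a regularized count and showed that the true annealed complexity can be non-universal even for bounded disorder. He left the quenched problem open. Both papers allow repeated indices, whereas we follow \cite{K1} and exclude them. Our results concern the actual number of critical points of a typical sample.

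Critical points are the real eigenvectors of the coupling tensor. For heavy-tailed matrices, the extreme eigenvalues come from single entries \cite{Sos,ABP}, and localization transitions have been studied in \cite{CB,BG,ABL}. Spectral questions for heavy-tailed tensors are considered in \cite{BI}. For $p\ge3$, eigenvectors with disjoint supports can be superposed, as for orthogonally decomposable tensors \cite{Rob}. This is the origin of the Fermi gas.

\subsection{Main result}

\begin{defn}[Hamiltonian]\label{def:H}
Fix $p\ge3$. Throughout, $J$ is a symmetric random variable with a density of bounded variation. Let $J_I$ be i.i.d.\ copies of $J$, indexed by the $p$-element subsets of $[n]$, and put
\[
f(x)=\sum_I J_I\prod_{i\in I}x_i .
\]
Let $\Crt(u)$ be the number of critical points of $f$ on the unit sphere with $f(x)\ge u$. The \emph{index} of a critical point is the number of positive eigenvalues of its spherical Hessian. We write $\Crt(u;k_1,k_2)$ when the index is restricted to $[k_1,k_2]$.
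\end{defn}

Symmetric stable, Student and symmetric Pareto laws all have such densities.

\begin{defn}[Scales]
Suppose that $\P(|J|>t)$ is regularly varying with index $-\alpha$. Define $b_n$ by $\binom np\P(|J|>b_n)=1$, and set
\[
\nu=\frac{\alpha(p-2)}2,\qquad \gamma=\min(\alpha,2),\qquad u_*=n^{\frac{p-1}{\gamma}-\frac{p-2}2}.
\]
We call $u_*$ the \emph{bulk scale}. For $u>0$, let $m=m(n,u)$ be the positive solution of
\begin{equation}\label{eq:m}
\binom np\,\P\big(|J|>u\,p^{p/2}m^{(p-2)/2}\big)=m .
\end{equation}
\end{defn}

The pure Hamiltonian of \cite{K1}, evaluated at $\sqrt n\,x$, is $nf(x)/b_n$. If $\P(|J|>t)\sim Ct^{-\alpha}$, then $m\sim(p^{-p/2}b_n/u)^{\alpha/(1+\nu)}$ in the range considered below.

\begin{defn}[Fermi entropy]
For a profile $\varphi:(0,\infty)\to[0,1]$, let
\[
\mathcal S(\varphi)=\int_0^\infty\big[-\varphi\log\varphi-(1-\varphi)\log(1-\varphi)+\varphi\log2^{p-1}\big]\,dt,
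\]
\[
\Sigma(\iota_1,\iota_2)=\sup\Big\{\mathcal S(\varphi):\ \int_0^\infty t^{1/\nu}\varphi\,dt\le1,\quad \iota_1\le\int_0^\infty\varphi\,dt\le\iota_2\Big\}.
\]
The first constraint allows $\int\varphi$ to be at most $\iota_{\max}=(1+1/\nu)^{\nu/(\nu+1)}$.
\end{defn}

\begin{thm}[Complexity above the bulk]\label{thm:1}
In the setting of Definition \ref{def:H}, let $\P(|J|>t)$ be regularly varying with index $-\alpha$, where $0<\alpha<2p$. Suppose that $u=u_n$ satisfies $u\ge n^\varepsilon u_*$ for some $\varepsilon>0$, and $u/b_n\to0$. Then, in probability,
\[
\frac{\log\Crt(u)}{m}\longrightarrow\Big(1+\frac1\nu\Big)\beta_*,\qquad
\beta_*=\Big(\nu\int_0^\infty\log\big(1+2^{p-1}e^{-t^{1/\nu}}\big)\,dt\Big)^{1/(\nu+1)} .
\]
More generally, if $0\le\iota_1<\iota_2\le\infty$ and $\iota_1<\iota_{\max}$, then $m^{-1}\log\Crt(u;\iota_1m,\iota_2m)\to\Sigma(\iota_1,\iota_2)$ in probability.
\end{thm}

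The optimal profile is the Fermi--Dirac function $\varphi_*(t)=(1+2^{1-p}e^{\beta_*t^{1/\nu}})^{-1}$. Put $\iota_*=\int\varphi_*$. We write ``w.h.p.'' for ``with probability tending to one''.

\begin{cor}[Typical critical points]\label{cor}
Under the same assumptions, fix $\eta>0$. W.h.p., a fraction $1-o(1)$ of the critical points above $u$ have index within $\eta m$ of $\iota_*m$, and lie within distance $\eta$ of a vector supported on at most $(\iota_*+\eta)m$ disjoint $p$-sets.
\end{cor}

For finite variance the bulk scale is $\sqrt n$, and we normalize the energy as $h=\sqrt{p!/n}\,f$. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, and put
\[
\Omega(z)=\int\log|z-t|\,d\mu_{\rm sc}(t),\quad E_\infty=2\sqrt{\tfrac{p-1}p},\quad
\Theta(E)=\frac{1+\log(p-1)-E^2}2+\Omega\Big(\frac{2E}{E_\infty}\Big).
\]
The function $\Theta$ decreases on $[E_\infty,\infty)$, and its zero is the Gaussian ground state energy $E_0$ \cite{ABC}.

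\begin{thm}[Universality and mobility edge]\label{thm:2}
In the setting of Definition \ref{def:H}, suppose that $\E J^2=1$ and $\E|J|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. Fix $E>E_\infty$, and let $\mathcal C_E$ be the set of critical points on the unit sphere with $h(x)\ge E$.
\begin{enumerate}
\item[(a)] $n^{-1}\log(1+|\mathcal C_E|)\to\max(\Theta(E),0)$ in probability.
\item[(b)] If $E<E_0$ and $\eta>0$, then w.h.p.\ at least $e^{n(\Theta(E)-\eta)}$ points of $\mathcal C_E$ satisfy $\max_i|x_i|\le n^{-1/2+\eta}$.
\item[(c)] If $E>E_0$, there is $\eta>0$ such that w.h.p.\ every $x\in\mathcal C_E$ satisfies $\sum_{i\in W}x_i^2\ge\eta$ for some set $W$ of at most $n^{1-\eta}$ coordinates.
\end{enumerate}
\end{thm}

For $2<\alpha<2p$, the set in (c) is large. By Theorem \ref{thm:1} it has at least $\exp(n^{D-o(1)})$ elements, where $D=\frac{2p-\alpha}{2+\alpha(p-2)}\in(0,1)$.

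The exponent in $u_*$ cannot be lowered. For $\alpha>2$ this follows from Theorem \ref{thm:2}. For $\alpha\le2$ a smaller exponent would give $m\gg n$, contradicting B\'ezout's bound $(p-1)^n$. We do not treat mixed models or energies $E\le E_\infty$. Nor do we determine the stretched exponential constant at levels $u_*n^{o(1)}$.

\subsection{Sketch of proof}

The NIM model is solvable, but the other couplings are not a small perturbation of it, since many of them create critical points of their own. We show that their contribution to the gradient is always a sparse vector plus a small one. For the upper bounds, this leaves few uncontrolled dimensions, and a bound from real algebraic geometry controls the number of solutions in those dimensions.

For the lower bounds, we set a small number of troublesome spins to zero and solve the remaining equations. This gives a large family of almost critical points. We then reveal unused couplings at each troublesome spin, and keep those points at which its equation also holds to high precision. We call this step the \emph{sieve}. It costs a negligible part of the entropy, and Newton's method turns the survivors into exact critical points.

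\subsection{Organization of the paper}

Section 2 states the basic lemmas, which are proved in Appendix A. Section 3 counts the critical points of the NIM model. Section 4 proves Theorem \ref{thm:1} and Corollary \ref{cor}. Section 5 proves Theorem \ref{thm:2}.

\section{Fixed point description and single monomial analysis}

We write $A\lesssim A'$ for $A\le n^{o(1)}A'$. Constants $c,C>0$ do not depend on $n$ and may change from line to line. The Euclidean norm is $|\cdot|$ and its unit ball is $\B$. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero coordinates. Here $k$ is real, so for $k<1$ the vector is zero. We write $x_W$ for the restriction of $x$ to $W$, and $x^K=\prod_{i\in K}x_i$. The index $iK$ means $\{i\}\cup K$ with $i\notin K$. Under the assumptions of either theorem, $\max|J_I|\le n^C$ w.h.p.

Put $\Lambda=pu$, $a_I=J_I/\Lambda$ and
\begin{equation}\label{eq:F}
F(x)=x-\Lambda^{-1}\nabla f(x).
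\end{equation}
A critical point $\hat x$ on the sphere satisfies $\nabla f(\hat x)=pf(\hat x)\hat x$. Hence $\hat x\mapsto x=(u/f(\hat x))^{1/(p-2)}\hat x$ is a bijection from the critical points above $u$ to the nonzero zeros of $F$ in $\B$. The matrix $DF(x)$ has the eigenvalue $2-p$ along $x$, and on $x^\perp$ it is a negative multiple of the spherical Hessian. So the index is one less than the number of negative eigenvalues of $DF(x)$.

\begin{lem}[Single monomial]\label{lem:mono}
The zeros of $\phi_\pm(y)=y\mp\nabla(y_1\cdots y_p)$ on $\R^p$ are $0$ and the $2^{p-1}$ sign vectors with $y_1\cdots y_p=\pm1$. There are disjoint balls around these zeros, and $\theta_0>0$, such that $|\phi_\pm|\ge\theta_0$ outside the balls. On each ball, $|\phi_\pm(y)-\phi_\pm(y')|\ge|y-y'|/2$, the image contains $\theta_0\B$, and all eigenvalues of $D\phi_\pm$ have modulus at least $1/2$. No eigenvalue is negative on the ball around $0$, and exactly one is negative on each other ball.
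\end{lem}

For couplings $(g_I)$, the \emph{gradient map} is the symmetric multilinear map $R$ with $R[x,\dots,x]=\nabla\sum_Ig_Ix^I$.

\begin{lem}[Small couplings]\label{lem:small}
Let $\alpha,\delta>0$, $\nu=\alpha(p-2)/2$ and $\omega=\max(\alpha,2)$. Suppose that $m\ge1$ and $m^{\omega/2}\le n^{1-\delta}$. Let $g_I$ be i.i.d.\ and symmetric, with
\[
|g_I|\le m^{(p-2)/2}n^{-\delta},\qquad n\E g_I^2\le n^{-\delta},\qquad \P(|g_I|>t)\lesssim t^{-\alpha}m^{1+\nu}n^{-p}\quad(t>0).
\]
There is $\sigma=\sigma(p,\alpha,\delta)>0$ such that w.h.p., for all $v_1,\dots,v_{p-1}\in\B$:
\begin{enumerate}
\item[(i)] $R[v_1,\dots,v_{p-1}]$ is within $n^{-\sigma}$ of an $mn^{-\sigma}$-sparse vector;
\item[(ii)] $|R[v_1,\dots,v_{p-1}]|\le n^{-\sigma}$ if $|v_j|_\infty\le m^{-1/2}$ for all $j\le p-2$.
\end{enumerate}
\end{lem}

\begin{lem}[Counting zeros]\label{lem:count}
Let $1\le\Lambda\le n^C$ and fix $c_0\in(0,1/2)$. W.h.p.\ the following holds for every $d\ge1$ and every set $Z$ of zeros of $F$ in $\B$. Suppose that
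\begin{enumerate}
\item[(i)] for each $x\in Z$, $DF(x)$ has at most $d$ eigenvalues in $(-c_0,c_0)$;
\item[(ii)] there is a family of at most $n^d$ subspaces of dimension at most $d$ such that every difference $\Delta$ of two points of $Z$ is within $|\Delta|/8$ of one of them.
\end{enumerate}
Then $|Z|\le\exp(Cd\log^2n)$.
\end{lem}

\begin{lem}[Sieve step]\label{lem:sieve}
Fix $C_0$ and let $\log n\le D\le n^{C_0}$. Let $\mu$ be a random probability measure on $\R$ whose Fourier transform satisfies $\E|\hat\mu(\theta)|^2\le\exp(-D\log^2n)$ for all $|\theta|\ge1$. For large $n$, with probability at least $1-n^{-3}$,
\[
\mu[-D,D]\ge\tfrac12\quad\Longrightarrow\quad\mu[-n^{-C_0},n^{-C_0}]\ge\exp(-D\log^2n).
\]
\end{lem}

We will apply this to the empirical law of a random function $X$ on a finite family. In that case $|\hat\mu(\theta)|^2$ is the average of $e^{i\theta(X(x)-X(x'))}$ over pairs.

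\begin{rem}\label{rem:two}
We use two elementary facts.

(a) A symmetric matrix that maps $\B$ to within $o(1)$ of the $k$-sparse vectors has at most $Ck\log n$ eigenvalues of modulus above a fixed $c_0>0$. Indeed, the unit ball of the corresponding eigenspace is covered by $(Cn)^k$ balls of radius $1/2$.

(b) Let a polynomial gradient field $F$ have fixed degree and coefficients at most $n^C$. Suppose that $\|DF(x)^{-1}\|\le n^C$ and $|F(x)|\le n^{1-C_0}$ at a point of bounded norm. If $C_0$ is large enough, Newton's method gives a zero within $n^{-C_0/2}$ of $x$, at which $DF$ has the same signature.
\end{rem}

\section{Complexity of the non-intersecting monomial model}\label{sec:nim}

In Sections 3 and 4 we assume the hypotheses of Theorem \ref{thm:1}. By \eqref{eq:m}, $m\to\infty$ and $m^{1+\nu}=n^{p+o(1)}\Lambda^{-\alpha}$. For some $\varepsilon_1>0$ we have
\begin{equation}\label{eq:exp}
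m^{\omega/2}\le n^{1-\varepsilon_1},\qquad n\Lambda^{-\gamma}m^{(1-\gamma/2)(p-2)}\le n^{-\varepsilon_1}.
\end{equation}
Indeed, for $\alpha\le2$ we have $m^{1+\nu}\lesssim n^{1+\nu-\alpha\varepsilon}$, and the second expression is $(m/n)^{p-1}n^{o(1)}$. For $\alpha>2$ the second expression is $n/\Lambda^2$, and the first bound follows from $1+\nu-\frac\alpha2(p-\frac\alpha2)=(\frac\alpha2-1)^2$.

Put $\delta=\varepsilon_1/(4+4\alpha)$ and $A=m^{(p-2)/2}n^{-\delta}$. Call $I$ \emph{large} if $|a_I|>A$. Write
\[
F=F_0-G,\qquad G(x)=\nabla\sum_Ig_Ix^I,\qquad g_I=a_I\mathbf 1_{|a_I|\le A}.
\]
We have $\E|g_I|^\gamma\lesssim\Lambda^{-\gamma}$ and $\E g_I^2\le A^{2-\gamma}\E|g_I|^\gamma$. So Lemma \ref{lem:small} applies to $(g_I)$, by \eqref{eq:exp}. Let $\sigma$ be the exponent it provides.

The \emph{amplitude} of $I$ is $r_I=|a_I|^{-1/(p-2)}$, and its \emph{mass} is $\kappa_I=mpr_I^2$. A \emph{block} is a large set that meets no other large set and has $r_I\ge m^{-1/2}n^{-\sigma/4}$. Let $B$ be the union of the large sets that are not blocks.

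The expected number of intersecting pairs of large sets is $\lesssim(mn^{\alpha\delta})^2/n\le mn^{-\varepsilon_1/2}$. The expected number of sets with too small an amplitude is $\lesssim mn^{-\nu\sigma/2}$. Hence, for some $\sigma_1\in(0,\sigma/2)$, w.h.p.
\begin{equation}\label{eq:B}
|B|\le mn^{-2\sigma_1}.
\end{equation}

Partition $U=[n]\setminus B$ into \emph{cells}, namely the blocks and the remaining singletons. The map $F_0$ acts separately on $B$ and on each cell. It is the identity on a singleton, and it equals $r_I\phi_\pm(x_I/r_I)$ on a block $I$.

\begin{defn}
A \emph{pattern} is a zero $\xi$ of $F_0$ with $\xi_B=0$. A cell is \emph{active} if $\xi$ is nonzero on it, and $\#\xi$ is the number of active cells.
\end{defn}

Only blocks can be active, each in $2^{p-1}$ ways. Moreover $|\xi|^2=m^{-1}\sum_{I\text{ active}}\kappa_I$.

\begin{prop}\label{prop:nim}
Let $\iota_1,\iota_2$ be as in Theorem \ref{thm:1}, let $\Sigma=\Sigma(\iota_1,\iota_2)$, and fix $\eta>0$. There are $K_0,c>0$ such that the following hold w.h.p.
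\begin{enumerate}
\item[(a)] At most $e^{(\Sigma+\eta)m}$ patterns satisfy $|\xi|^2\le1+o(1)$ and $\iota_1-o(1)\le\#\xi/m\le\iota_2+o(1)$.
\item[(b)] Let $S$ be the union of the blocks with $\kappa_I\in[1/K_0,K_0]$. Given any $o(m)$ cells, there is a family $\mathcal F$ of at least $e^{(\Sigma-\eta)m}$ patterns, supported in $S$ and vanishing on the given cells. Its members satisfy $|\xi|\le1-c$ and $\iota_1+c\le\#\xi/m\le\iota_2-c$. For each $\xi\in\mathcal F$, all but $e^{-cm}|\mathcal F|$ members of $\mathcal F$ vanish on at least $cm$ active blocks of $\xi$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:m} and regular variation, the number of $I$ with $\kappa_I^\nu\le t$ is binomial with mean $(t+o(1))m$. By Potter's bounds the mean is at most $Cm(1+t^2)$ for all $t$. Together with \eqref{eq:B}, this shows that a fixed interval of length $\ell$ contains $\kappa_I^\nu$ for $(\ell+o(1))m$ blocks.

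A pattern with $|\xi|^2\le2$ has at most $2m/K_0$ active blocks of mass above $K_0$. For every $\beta>0$, the number of choices on such blocks is at most
\[
\exp\Big(2\beta m+2^{p-1}\sum_{\kappa_I>K_0}e^{-\beta\kappa_I}\Big).
\]
This is at most $e^{\eta m/3}$ w.h.p.\ if $\beta$ is small and then $K_0$ is large.

Cut $[0,K_0^\nu]$ into finitely many short intervals. Record the fraction of active blocks in each interval as a step function $\varphi$. There are $m^{O(1)}$ possible records. By Stirling's formula, each accounts for $\exp(m\mathcal S(\varphi)+o(m))$ choices.

For a pattern as in (a), $\varphi$ satisfies the constraints defining $\Sigma$ up to an arbitrarily small error. Since $\iota_1<\iota_{\max}$, some profile satisfies all the constraints strictly. Mixing in a small multiple of it removes the error. As $\mathcal S$ is concave and nonnegative, this proves (a).

For (b), the same mixing and an approximation give a strictly feasible step function with $\mathcal S(\varphi)>\Sigma-\eta/2$. We may take it supported in $[K_0^{-\nu},K_0^\nu]$, with values in $(0,1)$ there. Let $\mathcal F$ consist of the patterns that avoid the given cells and have these fractions, rounded to fixed block counts. They all have the same number of active blocks, and they have at least $e^{c'm}$ different supports for some $c'>0$. For small $c$, at most $e^{c'm/2}$ of these supports miss fewer than $cm$ blocks of a given one.
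\end{proof}

Pointwise maximization gives, for $\beta>0$ and $\lambda\in\R$,
\begin{equation}\label{eq:leg}
\mathcal S(\varphi)\le\beta\int t^{1/\nu}\varphi-\lambda\int\varphi+\int_0^\infty\log\big(1+2^{p-1}e^{\lambda-\beta t^{1/\nu}}\big)dt .
\end{equation}
At $(\beta,\lambda)=(\beta_*,0)$ equality holds for $\varphi_*$, and scaling shows that $\int t^{1/\nu}\varphi_*=1$. Hence $\Sigma(0,\infty)=(1+1/\nu)\beta_*$.

\section{Extension to the heavy-tailed model}

\subsection{Upper bound}\label{sec:up}

Let $x\in\B$ be a zero of $F$. By Lemma \ref{lem:small}(i),
\[
F_0(x)=G(x)=v+v',\qquad v\text{ is $mn^{-\sigma}$-sparse},\quad|v'|\le n^{-\sigma}.
\]
Let $X$ be the union of $B$, the cells that meet the support of $v$, and the blocks with $|v'_I|\ge\theta_0r_I$. There are at most $Cmn^{-3\sigma/2}$ blocks of the last kind. So $|X|\le k/2$, where $k=mn^{-\sigma_1}$.

On each block outside $X$, the point $x_I/r_I$ lies in one of the balls of Lemma \ref{lem:mono}. The centers of these balls define a pattern $\xi$ that vanishes on $X$ and satisfies $|(x-\xi)_{X^c}|\le2n^{-\sigma}$. In particular,
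\begin{equation}\label{eq:close}
|\xi|^2+|x-\xi|^2\le1+o(1).
\end{equation}

By Remark \ref{rem:two}(a), $DG(x)$ is the sum of a matrix of norm at most $1/4$ and a matrix of rank at most $Ck\log n$. Off $X$, the eigenvalues of $DF_0(x)$ have modulus at least $1/2$, and exactly $\#\xi$ are negative. Therefore $DF(x)$ has at most $Ck\log n$ eigenvalues in $(-1/4,1/4)$, and the index is $\#\xi+o(m)$.

Let $x,x'$ be zeros with the same label $(\xi,X)$, and put $\Delta=x-x'$. By multilinearity, $G(x)-G(x')$ is within $pn^{-\sigma}|\Delta|$ of a $pmn^{-\sigma}$-sparse vector. On each cell $Q$ outside $X$, Lemma \ref{lem:mono} gives $|\Delta_Q|\le2|(G(x)-G(x'))_Q|$. So $\Delta$ is within $o(1)|\Delta|$ of a $k$-sparse vector.

If $k<1$, this forces $x=x'$. Otherwise Lemma \ref{lem:count}, with $d=Ck\log n$, allows at most $\exp(Ck\log^3n)$ zeros per label. In both cases there are $e^{o(m)}$ zeros per label and $e^{o(m)}$ choices of $X$. Proposition \ref{prop:nim}(a) now gives the upper bound in Theorem \ref{thm:1}.

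\subsection{Solving the equations outside $B$}

Take $K_0$ and $S$ from Proposition \ref{prop:nim}, and condition on the large couplings. The other couplings remain independent and symmetric, with $\E|g_I|^\gamma\lesssim\Lambda^{-\gamma}$. Put
\[
\tau=2\sqrt{K_0/m},\qquad\mathcal D=\{x:|x|\le2,\ |x|_\infty\le\tau\},\qquad\Gamma_i(y)=\Big(\sum_Kg_{iK}^2(y^K)^2\Big)^{1/2}.
\]
By Lemma \ref{lem:small}(ii), $G$ is $Cn^{-\sigma}$-Lipschitz on $2\mathcal D$. Moreover,
\begin{equation}\label{eq:Gamma}
|\Gamma_i(y)-\Gamma_i(y')|\le Cn^{-\sigma}|y-y'|_\infty\qquad(y,y'\in\mathcal D).
\end{equation}
To see this, let $z_j=\max(|y_j|,|y'_j|)$. Telescoping bounds the left side by
\[
C|y-y'|_\infty\Big(\sum_{j,K'}g_{ijK'}^2(z^{K'})^2\Big)^{1/2}.
\]
The last sum is the average squared norm of the $i$th row of $DG$ over all sign changes of $z$. So it is at most $Cn^{-2\sigma}$.

Fix a pattern $\xi$ supported in $S$ with $|\xi|\le1$. Define a map $T_\xi$ cell by cell. First project onto the ball of radius $m^{-1/2}n^{-\sigma/2}$. Then apply the local inverse of $F_0$ that sends $0$ to $\xi$. By Lemma \ref{lem:mono}, $T_\xi$ is well defined and $2$-Lipschitz.

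For a union $W$ of cells, $x\mapsto\mathbf 1_{U\setminus W}T_\xi(G(x))$ is a contraction of $\mathcal D$. Call its fixed point $x[W]$. On the exceptional event where there is no unique fixed point in $\mathcal D$, put $x[W]=0$. Thus $x[W]$ depends only on couplings inside $U\setminus W$.

For a cell $Q\subset U\setminus W$, contraction gives
\begin{equation}\label{eq:cav}
|x[W]-x[W\cup Q]|\le2|x[W]_Q| .
\end{equation}

For a small constant $\zeta>0$, define $N$ and $t$ by
\[
N=n^\zeta,\qquad(\Lambda t)^\gamma=m^{(1-\gamma/2)(p-1)}/N .
\]
Then $n^{-C}\le t\le1$, with $C$ independent of $\zeta\le1$. First choose an integer $d_0$ with $\tau n^{-\sigma d_0/2}\le n^{-C}$. Then choose $\zeta$ with $2\zeta d_0<\sigma_1$.

Call $\xi$ \emph{good} if $|G(x[W])_i|\le\Gamma_i(x[W])\log n$ whenever $W$ has at most $2d_0+1$ cells and $i\in W$. This property involves only couplings inside $U$. Given all absolute values, the signs of the $g_{iK}$ are independent of $x[W]$. By Hoeffding's inequality, each $\xi$ is therefore good with conditional probability $1-o(1)$, uniformly in $\xi$.

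If $Q$ is inactive, then $|x[W]_Q|\le2|G(x[W])_Q|$. For good $\xi$ and $W$ of at most $2d_0$ cells, \eqref{eq:cav} turns this into
\begin{equation}\label{eq:rec}
|x[W]_Q|\le3\log n\sum_{i\in Q}\Gamma_i(x[W\cup Q])\qquad(Q\text{ inactive}).
\end{equation}

For any cell $Q$, \eqref{eq:Gamma} and \eqref{eq:cav} give $|G(x[\emptyset])_Q|\lesssim n^{-\sigma}\tau$. So the projections in $T_\xi$ do nothing at $x_\xi:=x[\emptyset]$. For good $\xi$ we conclude that
\begin{equation}\label{eq:almost}
F(x_\xi)_U=0,\quad F(x_\xi)_B=-G(x_\xi)_B,\quad|x_\xi-\xi|=o(1),\quad|x_\xi-\xi|_\infty=o(\tau).
\end{equation}
Since $p\ge3$ and $x_\xi$ vanishes on $B$, the matrix $DF_0(x_\xi)$ is the identity on $B$. Hence $\|DF(x_\xi)^{-1}\|\le4$, and $DF(x_\xi)$ has exactly $\#\xi$ negative eigenvalues.

\subsection{Removing the large terms of the fields on $B$}

The field $G(x_\xi)_b$ at $b\in B$ may be dominated by a few terms, and then it cannot be made to vanish. We remove these terms by forbidding a few cells.

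\begin{prop}\label{prop:silence}
W.h.p.\ there is a collection $\mathcal Z$ of $o(m)$ cells such that $\Gamma_b(x_\xi)\le4tN^{0.55}$ for all $b\in B$ and all good $\xi$ that vanish on $\mathcal Z$.
\end{prop}

\begin{proof}
\emph{An envelope.} We define vectors $\rho_d[W]$, supported in $U\setminus W$, that do not depend on $\xi$. They equal $\tau$ on $S\setminus W$. On every other cell $Q\subset U\setminus W$, we set $\rho_0[W]=0$ and let $\rho_{d+1}[W]$ take the constant value
\[
3\log n\sum_{i\in Q}\Gamma_i(\rho_d[W\cup Q]).
\]
These vectors decrease as $W$ grows. They depend only on the $|g_I|$ with $I\subset U\setminus W$.

For good $\xi$ and $W$ of at most $2d_0-d$ cells, every coordinate satisfies
\[
|x[W]_j|\le\rho_d[W]_j+\tau n^{-\sigma d/2}.
\]
This is clear for $d=0$ and for $j\in S$. The induction step follows from \eqref{eq:rec}, after using \eqref{eq:Gamma} to truncate the coordinates of $x[W\cup Q]$ at $\rho_d[W\cup Q]$. Write $\rho[W]=\rho_{d_0}[W]$. For $W$ of at most $d_0$ cells we get
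\begin{equation}\label{eq:env}
|x[W]_j|\le\rho[W]_j+t .
\end{equation}

\emph{Size of the envelope.} Let $M=|S|\tau^\gamma$, which is of order $m^{1-\gamma/2}$. We claim that w.h.p.\ $\sum_j\rho_d[W]_j^\gamma\le2M$ for all $d\le d_0$ and all $W$. By monotonicity it suffices to treat $W=\emptyset$.

Since $\gamma\le2$, we have $\Gamma_i(y)^\gamma\le\sum_K|g_{iK}y^K|^\gamma$. For $i\in Q$, the $g_{iK}$ are independent of $\rho_d[Q]$. On the event that the claim holds for $d$, the part of the next sum outside $S$ therefore has expectation $\lesssim n\Lambda^{-\gamma}M^{p-1}$. By \eqref{eq:exp} this is $\lesssim n^{-\varepsilon_1}M$. Markov's inequality completes the induction.

For $i\in W\cup B$, consider
\[
\sum_K\min\big(1,\ g_{iK}^2(\rho[W]^K)^2/t^2\big).
\]
Given $\rho[W]$, its terms are independent and its mean is $\lesssim(\Lambda t)^{-\gamma}M^{p-1}\le CN$. By Chernoff's bound, w.h.p.\ it is at most $N^{1.1}$ for all such $i$ and all $W$ of at most $d_0$ cells.

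Call $K$ \emph{loud} for $(i,W)$ if $|g_{iK}|\rho[W]^K>t$. There are at most $N^{1.1}$ loud sets, and the other sets contribute at most $t^2N^{1.1}$ to $\Gamma_i(\rho[W])^2$.

\emph{The forbidden cells.} Let $Q_K$ be the cell containing the least element of $K$. Put $\mathcal Z_0(i,W)=\emptyset$ and
\[
\mathcal Z_{d+1}(i,W)=\bigcup_{K\text{ loud for }(i,W)}\Big(\{Q_K\}\cup\bigcup_{j\in Q_K}\mathcal Z_d(j,W\cup Q_K)\Big).
\]
Suppose that a good $\xi$ vanishes on $\mathcal Z_d(i,W)$, where $W$ has at most $d_0-d$ cells. We claim that
\[
\Gamma_i(x[W])\le\ell_d:=3tN^{0.55}+\tau n^{-\sigma d/2}.
\]
For $d=0$ this follows from \eqref{eq:Gamma}. To pass to $d+1$, truncate $x[W]$ at $\rho[W]$ and set it to zero on the cells $Q_K$ of the loud sets. Call the result $y$. All loud terms vanish, so $\Gamma_i(y)\le tN^{0.55}$. By \eqref{eq:env}, \eqref{eq:rec} and the induction hypothesis, $|x[W]-y|_\infty\le t+3p\ell_d\log n$. Now \eqref{eq:Gamma} gives $\Gamma_i(x[W])\le\ell_{d+1}$.

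Take $\mathcal Z=\bigcup_{b\in B}\mathcal Z_{d_0}(b,\emptyset)$. It has at most $|B|(2pN^{1.1})^{d_0}=o(m)$ cells.
\end{proof}

Note that $\mathcal Z$ is determined by the $|g_I|$ with $I\subset U$ and by which sets are loud for the pairs $(b,\emptyset)$.

\subsection{The sieve and proof of Theorem \ref{thm:1}}

Take $\mathcal F$ from Proposition \ref{prop:nim}(b), vanishing on $\mathcal Z$. It does not depend on the signs of the $g_I$, so w.h.p.\ at least half of its members are good. Start with these. Go through $b\in B$ in order, and at step $b$ keep the $\xi$ with
\[
|G(x_\xi)_b|\le tn^{-C_0}.
\]
We show that, outside the exceptional events above, each step keeps a fraction at least $e^{-N}$ with probability $1-O(n^{-3})$. Since $N|B|=o(m)$, the current family then always has at least $e^{-o(m)}|\mathcal F|$ members. We may assume that $B\ne\emptyset$, so $m\ge n^{2\sigma_1}\ge N^4$.

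Let $\mu$ be the empirical law of $G(x_\xi)_b/t$ over the current family, and let $D=N^{0.6}$. The signs of the $g_{bK}$, $K\subset U$, have not been used. Proposition \ref{prop:silence} and the inequalities of Hoeffding and Markov therefore give $\mu[-D,D]\ge1/2$, except with probability $n^{-3}$.

For the Fourier bound, condition on the couplings inside $U$, on which sets are loud, and on the couplings used in earlier steps. The $g_{bK}$ remain independent. Put
\[
Y=\Lambda t/\tau^{p-1},\qquad\text{so that}\quad Y^\gamma\asymp m^{p-1}/N .
\]
Then $Y\to\infty$, and $Y\le\Lambda A$ by \eqref{eq:exp}. If $K\subset S$ is not loud, $\Lambda g_{bK}$ has the law of $J$ conditioned on $|J|\le Y$. Let $\chi$ be the characteristic function of this law. For each fixed $c\in(0,1)$,
\begin{equation}\label{eq:chi}
1-|\chi(s)|\gtrsim Y^{-\gamma}\qquad(|s|\ge c/Y).
\end{equation}
Indeed, for $|s|$ below a small constant we have $\chi(s)\ge0$ and
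\[
1-\chi(s)\ge\tfrac13s^2\,\E[J^2;|J|\le c/|s|]\gtrsim|s|^\gamma .
\]
For larger $|s|$, $|\chi(s)|$ stays away from one because $J$ has a density.

By Proposition \ref{prop:nim}(b), for all but a fraction $e^{-cm/2}$ of the pairs $(\xi,\xi')$, at least $cm$ blocks are active in $\xi$ and inactive in $\xi'$. Their union contains at least $c'm^{p-1}$ sets $K$ that are not loud. By \eqref{eq:almost}, each of these has $|x_\xi^K-x_{\xi'}^K|\ge c'\tau^{p-1}$. Taking the product of \eqref{eq:chi} over them gives, for $|\theta|\ge1$,
\[
\E|\hat\mu(\theta)|^2\le e^{-cm/2}+\exp(-n^{-o(1)}N)\le\exp(-D\log^2n).
\]
Lemma \ref{lem:sieve} proves the claim about each step.

At least $e^{(\Sigma-\eta-o(1))m}$ patterns survive, and each has $|F(x_\xi)|\le n^{1-C_0}$. By Remark \ref{rem:two}(b) and \eqref{eq:almost}, they give distinct nonzero zeros of $F$ in $\B$, of index $\#\xi-1$. This completes the proof of Theorem \ref{thm:1}.\qed

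\begin{proof}[Proof of Corollary \ref{cor}]
Fix $\eta'>0$. Use \eqref{eq:leg} with $\beta=\beta_*$, first with $\lambda=0$ and then with small $\lambda$ of either sign. Together with the counting in Proposition \ref{prop:nim}(a), this shows that the patterns with $|\xi|^2\le1-\eta'$ or $|\#\xi/m-\iota_*|\ge\eta'$ have strictly smaller entropy than $\Sigma(0,\infty)$. By Section \ref{sec:up} and Theorem \ref{thm:1}, they account for a vanishing fraction of the critical points. For the other critical points, apply \eqref{eq:close} and take $\eta'$ small.
\end{proof}

\section{The bulk scale: universality and the mobility edge}

We now assume the hypotheses of Theorem \ref{thm:2}. We may take $\varepsilon\le1/100$. Put $\alpha=2+\varepsilon$ and $\nu=\alpha(p-2)/2$, and define $\delta_1\in(0,\varepsilon)$ and $k$ by
\[
1-2\delta_1=\frac{p-\alpha/2}{1+\nu},\qquad k=n^{1-\delta_1}.
\]
We use exponents $\delta_1\gg\delta\gg\sigma\gg\zeta>0$, each small in terms of the previous ones and $p$. Let $h_L$ be the \emph{light} Hamiltonian, defined like $h$ from the couplings $J_I\mathbf 1_{|J_I|\le n^\delta}$ rescaled to unit variance.

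\subsection{The light Hamiltonian}

\begin{lem}\label{lem:split}
W.h.p.\ there is a set $B$ of at most $k$ coordinates such that:
\begin{enumerate}
\item[(a)] the derivatives of $h_L$ of order at most three have norm $\lesssim1$ on bounded sets;
\item[(b)] the gradient map of $h-h_L$ sends $\B^{p-1}$ to within $n^{-\sigma}$ of the $k$-sparse vectors;
\item[(c)] $\|\nabla^2(h-h_L)(x)\|\le Cn^{-\sigma}$ if $|x|\le C$, $|x|_\infty\le k^{-1/2}$ and $x_B=0$.
\end{enumerate}
This uses only symmetry, unit variance and a uniform bound on the $(2+\varepsilon)$th moment.
\end{lem}

\begin{proof}
For (a), apply Lemma \ref{lem:small}(ii) to the coefficients of $n^{-\delta'}h_L$, with $m=1$, exponent $3p$ and arbitrarily small $\delta'$. The tail condition holds because these coefficients are at most $n^{-1/3}$.

Next take $m=n^{1-2\delta_1}$. Let $B$ be the union of the sets whose coefficient in $h$ exceeds $m^{(p-2)/2}n^{-\delta}$ in modulus. Then $\E|B|\le Cmn^{\alpha\delta}=o(k)$. The gradient map of these monomials takes values supported in $B$, and their Hessian vanishes when $x_B=0$.

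The remaining coefficients with $|J_I|>n^\delta$ have variance $O(n^{-1-\delta\varepsilon})$. Their tails are at most $Ct^{-\alpha}n^{-\alpha/2}=Ct^{-\alpha}m^{1+\nu}n^{-p}$. Also $m^{\alpha/2}\le n^{1-\delta}$, by the identity following \eqref{eq:exp}. So Lemma \ref{lem:small} applies to them. Finally, the rescaling contributes $O(n^{-\delta\varepsilon})h_L$, which is covered by (a).
\end{proof}

Let $e_j$ be the elementary symmetric polynomials, and put $A_j(x)=p!\,e_{p-j}(x_1^2,\dots,x_n^2)$. On $\B$ we have $A_2\le p(p-1)$. The next lemma uses convex concentration as in \cite{GZ,CLS}.

\begin{lem}\label{lem:sc}
Fix a smooth compactly supported $\chi$. W.h.p., for all $x\in\B$,
\[
\Big|\tr\chi(\nabla^2h_L(x))-n\int\chi\big(t\sqrt{A_2(x)}\big)\,d\mu_{\rm sc}(t)\Big|\le n^{0.9}.
\]
\end{lem}

\begin{proof}
The linear map from the couplings to $M=\nabla^2h_L(x)$ has norm $O(n^{-1/2})$ into Frobenius norm. Write $\chi$ as a difference of convex Lipschitz functions. Their traces are convex $O(1)$-Lipschitz functions of independent variables bounded by $2n^\delta$. By Talagrand's inequality \cite{Led}, a deviation of $n^{0.8}$ from the mean has probability at most $C\exp(-cn^{1.6-2\delta})$. This allows a union bound over a net of $n^{Cn}$ points, so it remains to compute the mean.

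The matrices $\partial M/\partial J_I$ have Frobenius norm $O(n^{-1/2})$, and their squared norms sum to $O(n)$. Lindeberg replacement by Gaussian couplings therefore changes the mean by $O(n^{1/2+\delta})$.

Let $\mathcal V$ be the covariance matrix of $(\sqrt nM_{ij})_{i<j}$. For distinct indices,
\[
\mathcal V_{ij,ij}=A_2+O(x_i^2+x_j^2),\qquad\mathcal V_{ij,il}=O(|x_jx_l|),\qquad\mathcal V_{ij,i'j'}=O(|x_ix_jx_{i'}x_{j'}|).
\]
So $\mathcal V-A_2$ has Frobenius norm $O(n^{1/2})$ and trace norm $O(n^{3/2})$. By the Powers--St\o rmer inequality, this trace norm bounds $\|\sqrt{\mathcal V}-\sqrt{A_2}\|_F^2$. Hence the Gaussian $M$ can be coupled with $\sqrt{A_2}$ times a GOE matrix, at mean squared Frobenius distance $O(\sqrt n)$. This changes the mean trace by $O(n^{3/4})$. For the GOE the claim is classical.
\end{proof}

\subsection{Upper bound and localization}

Put $\lambda=pE$, so that \eqref{eq:F} reads $F(x)=x-\nabla h(x)/\lambda$. For $x\in\B$, the number $z=\lambda/\sqrt{A_2(x)}$ is at least $z_E=2E/E_\infty>2$. By Lemma \ref{lem:sc}, there is $c_0>0$ such that $\mathrm{Id}-\nabla^2h_L(x)/\lambda$ has at most $n^{0.9}$ eigenvalues outside $[c_0,2]$. The product of its other eigenvalues is
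\begin{equation}\label{eq:det}
\exp\big(n(\Omega(z)-\log z)+o(n)\big).
\end{equation}

\medskip\noindent\textbf{Step 1: small balls.}
Let $r=n^{-\zeta}$. We claim that every ball of radius $3r$ centered at a point $x_0\in\B$ contains only $e^{o(n)}$ of the zeros in $\B$. Let $\Delta$ be the difference of two such zeros. By Lemma \ref{lem:split}(a,b), $(\mathrm{Id}-\nabla^2h_L(x_0)/\lambda)\Delta$ is within $o(1)|\Delta|$ of a $pk$-sparse vector. Inverting this matrix away from its exceptional eigenvalues gives hypothesis (ii) of Lemma \ref{lem:count}, with $d=Ck\log n$. Hypothesis (i) follows from Remark \ref{rem:two}(a). This proves the claim.

\medskip\noindent\textbf{Step 2: reduction to a volume.}
As in \cite{SS}, we fix the large coordinates on a net. Let $\tau_1=k^{-1/2}$. For a zero $x$, let $W$ consist of the coordinates of modulus above $\tau_1$, together with the support of the sparse vector given by Lemma \ref{lem:split}(b) at $x/|x|$. Put $y=x_{W^c}$. Round $x_W$ and $|y|^2$ towards zero on a grid of mesh $n^{-10}$, obtaining $w$ and $s$. There are $\exp(O(k\log n))$ labels $(W,w,s)$, and
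\[
|F_w(y)|\le Cn^{-\sigma},\qquad\text{where}\quad F_w(y)=y-\lambda^{-1}\nabla_yh_L(w+y).
\]

Labels with $s\le r^2$ are covered by Step 1. Fix a label with $s>r^2$, and let $\mathcal N$ be the largest size of an $r$-separated set of its vectors $y$. Put $\epsilon=r^{10p}$ and
\[
\mathcal Y=\{y:|y|_\infty\le2\tau_1,\ ||y|^2-s|\le C\epsilon\}.
\]
On $\mathcal Y$ we have $A_j(w+y)=\bar A_j+O(\epsilon)$, where
\[
\bar A_j=p!\sum_{l\ge0}e_{p-j-l}\big((w_i^2)_i\big)\frac{s^l}{l!}.
\]
Put $a=\bar A_1-A_1(w)$ and $z=\lambda/\sqrt{\bar A_2}\ge z_E$. Comparing coefficients gives
\begin{equation}\label{eq:ratio}
s\bar A_2\le(p-1)a,\qquad a\ge r^{2p}.
\end{equation}

For each of the $\mathcal N$ points $y$, form a matrix $T_y$ from $DF_w(y)$ by replacing its eigenvalues outside $[c_0,2]$ with $\|DF_w(y)\|+2$. By interlacing, $\det T_y$ is given by \eqref{eq:det}. The ellipsoids $y+T_y^{-1}(\epsilon\B)$ are disjoint, and at least half of the volume of each lies in $\mathcal Y$. By Taylor's formula, $|F_w|\le\epsilon'$ on them for a deterministic $\epsilon'=(1+o(1))\epsilon$. Hence
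\begin{equation}\label{eq:vol}
\mathcal N\le e^{n(\Omega(z)-\log z)+o(n)}\,\frac{\vol\{y\in\mathcal Y:|F_w(y)|\le\epsilon'\}}{\vol(\epsilon\B)} .
\end{equation}

\medskip\noindent\textbf{Step 3: replacement by Gaussian couplings.}
Condition on the couplings with at most one index outside $W$. They determine the external field $v=\nabla_yh_L(w+y)|_{y=0}$. We replace the other couplings by a multiplicative Lindeberg argument, as in \cite{K3}.

Let $L=n^{2\delta_1}$. Take a smooth $\psi$ with $\psi(t)=t^2$ for $t^2\le L$, with $L\le\psi(t)\le t^2$ otherwise, and with first three derivatives $O(\sqrt L)$. For $y\in\mathcal Y$ put
\[
\Xi=\sum_i\psi\big(\sqrt nF_w(y)_i/\epsilon'\big),\qquad\mathcal T=\big(1+e^{L(\Xi-n)}\big)^{-1}.
\]
For $j\le3$, the derivatives in $J_I$ satisfy $|\partial_I^j\mathcal T|\le C\theta_I^j\mathcal T$, where
\[
\theta_I=L^2\epsilon^{-1}\max_{i\in I\setminus W}|(w+y)^{I\setminus i}|.
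\]
Since $I$ has at least two indices outside $W$, we have $\theta_I\le CL^2\tau_1/\epsilon$. Also $\sum\theta_I^2\le CnL^4/\epsilon^2$. Replacing one coupling multiplies $\E\mathcal T$ by $1+O(n^\delta\theta_I^3)$. Replacing all of them therefore costs a factor $e^{o(n)}$.

If $|F_w(y)|\le\epsilon'$, then $\mathcal T\ge1/2$. If $\mathcal T\ge e^{-n\sqrt L}$, then $F_w(y)$ has norm at most $(1+o(1))\epsilon$ outside some set $X$ of at most $2n/L$ coordinates. The contribution of $e^{-n\sqrt L}$ to \eqref{eq:vol} is negligible. There are $e^{o(n)}$ choices of $X$, and $|y_X|^2\le8n\tau_1^2/L\le\epsilon$. We may therefore drop the coordinates in $X$ at a cost $e^{o(n)}$. We keep the notation $y,v$ for what remains.

\medskip\noindent\textbf{Step 4: the Gaussian integral.}
It remains to bound
\[
\int\P\big(|g+v-\lambda y|\le(1+o(1))\lambda\epsilon\big)\,dy,
\]
where $g=\nabla_yh_L(w+y)-v$ is now a centered Gaussian vector. Direct computation shows that its covariance is $(a\,\mathrm{Id}+\bar A_2yy^{\mathsf T}+O(\epsilon))/n$, with the error in operator norm. By \eqref{eq:ratio}, its density is at most $e^{o(n)}$ times the Gaussian density with covariance $(1+o(1))(a\,\mathrm{Id}+\bar A_2yy^{\mathsf T})/n$.

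Use this bound and integrate over the whole shell $|y|^2=s+O(\epsilon)$. By rotation invariance, the result depends on $v$ only through $|v|$. An isotropic Gaussian vector of mean square norm $|v|^2$ has norm within $\epsilon/n$ of $|v|$ with probability at least $n^{-C}$. So we may replace $v$ by such a vector. This amounts to replacing $v$ by $0$ and $a$ by $a'=a+|v|^2$. Bounding the density by its maximum on the ball, the integral is at most
\[
e^{o(n)}\Big(\frac{2\pi es}n\Big)^{n/2}\vol(\lambda\epsilon\B)\Big(\frac{2\pi a'}n\Big)^{-n/2}\exp\Big(-(1-o(1))\frac{n\lambda^2s}{2(a'+s\bar A_2)}\Big).
\]
Put $q=s\bar A_2/a'$. Then $q\le p-1$ by \eqref{eq:ratio}. Thus each choice of $X$ contributes at most $\exp(n\Pi(q,(1+o(1))z)+o(n))$ to the conditional mean of the right side of \eqref{eq:vol}, where
\[
\Pi(q,z)=\frac{1+\log q}2+\Omega(z)-\frac{z^2q}{2(1+q)} .
\]

Write $z=q_0^{1/2}+q_0^{-1/2}$ with $q_0<1$. Then $\Omega(z)=(q_0-\log q_0)/2$, so $\Pi(q_0,z)=0$. The derivative $\partial_q\Pi$ is negative exactly on $(q_0,1/q_0)$. Also $\partial_z\Pi<0$ when $q>1$, and $\Pi(p-1,z_E)=\Theta(E)$. Therefore $\Pi\le\max(\Theta(E),0)$ for all $q\le p-1$ and $z\ge z_E$. Markov's inequality and Step 1 give the upper bound in Theorem \ref{thm:2}(a).

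\begin{proof}[Proof of Theorem \ref{thm:2}(c)]
The coordinates of the external field $v$ are independent and have variance $A_1(w)/n$. After normalization they are sub-Gaussian with constant $O(n^\delta)$. By Bernstein's inequality, $|v|^2\le2A_1(w)$ except with probability $\exp(-cn^{1-4\delta})$. So w.h.p.\ this holds for every label.

Suppose that a nonzero zero satisfies $|x_W|^2\le\eta|x|^2$. Lemma \ref{lem:split} gives $|y|\lesssim|x|^{p-1}$, so $|x|\ge n^{-o(1)}$ and $s>r^2$. Its label then has $|w|^2\le2\eta s$, which implies $q\ge p-1-C\eta$. If $\Theta(E)<0$ and $\eta$ is small, then $\Pi(q,z)\le\Theta(E)/2$ for all these $q$ and all $z\ge z_E$. By Markov's inequality, w.h.p.\ no such label occurs. Since $|W|\le2k$, part (c) follows.
\end{proof}

\subsection{Lower bound}

Let $E_\infty<E<E'<E_0$ and $\tau=n^{-1/2+\delta}$. We construct $e^{n\Theta(E')-o(n)}$ points of $\mathcal C_E$ with $|x|_\infty\le2\tau$. Since $E'$ may be close to $E$ and $\delta$ may be small, this proves (b) and completes (a).

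It is convenient to use $\Phi(x)=|x|^{2p}/2-h(x)$. A nonzero critical point $x$ of $\Phi$ gives the critical point $x/|x|$ on the sphere, with energy $|x|^p$.

\medskip\noindent\textbf{Step 1: reserving part of the disorder.}
Put $\varpi=n^{-\zeta}$. The density of $J$ is bounded below on some pair of intervals $\pm[j_0-j_1,j_0+j_1]$. So we may mark each $I$ independently with probability $\varpi$, and write
\[
J_I=J'_I+j_1\mathbf 1_{I\text{ marked}}V_I .
\]
Here the $J'_I$ are i.i.d.\ and symmetric. The $V_I$ are uniform on $[-1,1]$ and independent of $J'$ and the marks.

We also add $n^{-2p}V'_I$ to each coupling, with new independent uniform variables $V'_I$. As the density has bounded variation, this changes the joint law by $O(n^{-p})$ in total variation. After a rescaling by $1+o(1)$, we may assume that $J'$ has unit variance.

Write $h=h'+h''$, where $h'$ has couplings $J'$. We call $V,V'$ the \emph{reserve}. From now on $h_L$ and $B$ come from Lemma \ref{lem:split} applied to $h'$. Let $\Phi'$ and $\Phi_L$ be defined like $\Phi$ from $h'$ and $h_L$. As in Lemma \ref{lem:split}(a), w.h.p.\ the derivatives of $h''$ are $\lesssim\sqrt\varpi$ on bounded sets.

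\medskip\noindent\textbf{Step 2: wells of the Gaussian model.}
Let $h_G$ be the centered Gaussian polynomial with covariance $\langle x,x'\rangle^p/n$, and define $\Phi_G$ accordingly. The mean number of critical points of $h_G$ above $E'$ is $e^{n\Theta(E')+o(n)}$ \cite[Theorem 2.8]{ABC}. The ratio of the number to its mean tends to one in probability \cite{Sub}.

In the Kac--Rice formula of \cite{ABC}, the spherical Hessian at energy $e$ is $\sqrt{p(p-1)}\,\mathrm{GOE}-pe$, where the GOE has limiting spectrum $[-2,2]$. Its top eigenvalue exceeds $2+\eta$ with exponentially small probability. The $L^2$ and $L^1$ norms of the determinant agree up to $e^{o(n)}$. By Cauchy--Schwarz, almost all of these critical points therefore have spherical Hessian at most $-c$.

The derivatives of $h_G$ are w.h.p.\ bounded on bounded sets, so such points are uniformly separated. By rotation invariance, almost all of them are delocalized. Thus there are constants $c_1,\rho,C_1>0$ such that, w.h.p., the set
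\[
\mathcal Q=\{x:|x|\le C_1,\ |x|_\infty\le n^{-1/2}\log n\}
\]
contains $e^{n\Theta(E')-o(n)}$ points that are $\rho$-separated and satisfy $\nabla\Phi_G=0$, $\Phi_G\le-E'^2/2$ and $\nabla^2\Phi_G\succeq2c_1$.

\medskip\noindent\textbf{Step 3: approximate wells of the light model.}
Define the defect
\[
\Psi(x)=\max\Big\{\Phi_L(x)+\frac{E'^2}2,\ \max_{v\in\B}\langle v,\nabla\Phi_L(x)\rangle,\ \max_{v\in\B,\,|v|_\infty\le\tau}\big(2c_1|v|^2-\langle v,\nabla^2\Phi_L(x)v\rangle\big)\Big\}.
\]
Here $x\in\mathcal Q$ and $v$ are restricted to a grid of mesh $n^{-10}$. Put
\[
Z=\int\exp\big(-n^{1+\sigma}\min\{\Psi(x):|x-y|\le\rho/3\}\big)\,dy,
\]
where $y$ ranges over the points for which the minimum is nonempty.

Suppose first that the couplings of $h_L$ are Gaussian. Then $h_L$ is $h_G$ with the repeated indices removed. The removed part of each expression in $\Psi$ has variance $O(\tau^2/n)$. By a union bound over the grid, it is w.h.p.\ at most $n^{-1/3}$. So Step 2 gives, w.h.p.,
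\begin{equation}\label{eq:Z}
Z\ge e^{n\Theta(E')-o(n)}\vol(\rho\B/3).
\end{equation}

We now transfer \eqref{eq:Z} to the light couplings. The defect is a maximum of $n^{O(n)}$ affine functions of the couplings. Their coefficient vectors $\ell$ satisfy $|\ell|_\infty\le Cn^{-3/2+2\delta}$ and $|\ell|^2\le C/n$. Replace this maximum and the minimum in $Z$ by their log-sum-exp versions at inverse temperature $\beta=n^{1+2\sigma}$. This changes $\log Z$ by $o(n)$.

Let $\chi$ be a test function with three bounded derivatives. The third derivative of $\chi(n^{-1}\log Z)$ in $J_I$ is at most $Cn^{-1}\beta^3\langle|\ell_I|^3\rangle$, where the bracket denotes the iterated Gibbs average. Changing $J_I$ by $s$ changes this average by at most a factor $\exp(Cn^{-1/3}|s|)$.

Interpolate by letting each coupling be light with probability $t$ and Gaussian otherwise, as in \cite{K3}. Differentiate in $t$ and use that the first two moments match. The expectation of $\chi(n^{-1}\log Z)$ changes in total by at most
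\[
Cn^{\delta-1}\beta^3\max_\ell\sum_I|\ell_I|^3\le Cn^{-1/2+3\delta+6\sigma}=o(1).
\]
This bound is uniform over translates of $\chi$, so \eqref{eq:Z} holds w.h.p.\ for the light model.

Let $\vartheta=n^{-\sigma/2}$. Points with $\Psi>\vartheta$ contribute negligibly to \eqref{eq:Z}. Let $\mathcal X$ be a maximal $(1/\log n)$-separated subset of $\{\Psi\le\vartheta\}$. Comparing volumes gives $|\mathcal X|\ge e^{n\Theta(E')-o(n)}$. Each $x\in\mathcal X$ has $|\nabla\Phi_L(x)|\le2\vartheta$, and hence $|x|^p\ge E'-o(1)$ by Euler's identity.

\medskip\noindent\textbf{Step 4: restoring convexity.}
Fix $x\in\mathcal X$ and let $H=\nabla^2\Phi_L(x)$. We claim that $H\succeq c_1$ after deleting at most $l=\lceil\tau^{-2}\log^4n\rceil$ coordinates. The argument is in the spirit of Pietsch factorization.

If the claim fails, choose unit vectors $v_1,\dots,v_l$ successively with $\langle v_j,Hv_j\rangle<c_1$. We can require $v_j$ to vanish at every $i$ with $\sum_{j'<j}v_{j',i}^2\ge1$, since there are at most $l$ such coordinates. Then $\sum_jv_{j,i}^2\le2$ for all $i$.

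Let $v=l^{-1/2}\sum_j\pm v_j$ with random signs. Then $\E\langle v,(H-2c_1)v\rangle<-c_1$. But $|v|\le\log n$ and $|v|_\infty\le\tau$, except with probability smaller than any power of $n$. On that event, $\Psi(x)\le\vartheta$ gives $\langle v,(H-2c_1)v\rangle\ge-o(1)$. This contradiction proves the claim.

Let $W_0$ consist of the deleted coordinates together with $B\cup\{1,2\}$. Let $x_0$ be $x$ with these coordinates set to zero. Then $|x-x_0|\lesssim n^{-\delta}$, and Lemma \ref{lem:split} gives $|\nabla\Phi'(x_0)|\lesssim\vartheta$. On the convex set
\[
\mathcal K=\{y:|y-x_0|\le\varpi^{1/4},\ |y|_\infty\le\tau,\ y_{W_0}=0\}
\]
it also gives $\|\nabla^2\Phi'(y)-H\|\lesssim|y-x_0|+\vartheta$.

\medskip\noindent\textbf{Step 5: solving all but a few equations.}
Condition on $J'$ and the marks. Let $\Delta$ be the vector supported off $W_0$ with $H\Delta=\nabla h''(x_0)$ off $W_0$. Each coordinate of $\Delta$ and of $H\Delta$ is linear in the reserve, with coefficient norm $\lesssim n^{-1/2}$.

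Let $\mathcal G$ be the event that all these coordinates are $\lesssim n^{-1/2}$ and that the bound on $h''$ in Step 1 holds. W.h.p.\ its conditional probability is $1-o(1)$, uniformly in $x$. On $\mathcal G$, the function $\Phi$ is $(c_1/2)$-strongly convex on $\mathcal K$. The point $\tilde x=x_0+\Delta\in\mathcal K$ satisfies
\begin{equation}\label{eq:lin}
|\nabla\Phi(\tilde x)_{W_0^c}|\lesssim\varpi,\qquad|\nabla\Phi'(\tilde x)-H\Delta|\lesssim\varpi,\qquad|\tilde x|_\infty\lesssim n^{-1/2}.
\end{equation}

For $W\supset W_0$ with $|W|\le n\varpi^2$, let $y[W]$ minimize $\Phi$ on $\{y\in\mathcal K:y_W=0\}$. Setting $\tilde x$ to zero on $W$ moves it by $\lesssim\varpi$. Hence strong convexity gives
\[
|y[W]-\tilde x|\lesssim\varpi,\qquad|\Phi(y[W])-\Phi(\tilde x)|\lesssim\varpi^2,\qquad\Phi(y[W\cup i])\ge\Phi(y[W])+\frac{c_1}4\,y[W]_i^2 .
\]
Start from $W_0$, and add a coordinate $i$ as long as some $i$ has $\E[y[W]_i^2\mid\mathcal G]>\tau^2/16$. Each addition raises $\E[\Phi(y[W])\mid\mathcal G]$ by $c\tau^2$. So the process stops after $\lesssim\varpi^2n^{1-2\delta}$ additions, well before $|W|$ reaches $n\varpi^2$. The final set $W$ does not depend on the reserve.

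By strong convexity, $y[W]$ is a $Cn^{-1/2}$-Lipschitz function of the reserve on $\mathcal G$. Extend each of its coordinates to the whole cube with the same Lipschitz constant. Lipschitz functions of independent uniform variables have Gaussian concentration \cite{Led}. Together with the stopping rule, this gives $|y[W]|_\infty<\tau$ with probability $1-o(1)$. Then the minimizer $y=y[W]$ lies in the relative interior of its domain. By \eqref{eq:lin},
\begin{equation}\label{eq:y}
\nabla\Phi(y)_{W^c}=0,\qquad\nabla^2\Phi(y)|_{W^c}\succeq c_1/2,\qquad|\nabla\Phi'(y)_W|\le\varpi^{0.9}.
\end{equation}

There are $e^{o(n)}$ possible sets $W$. Before looking at the reserve, keep only the $x\in\mathcal X$ with the most common $W$. Next reveal the reserve on the sets disjoint from $W$. This determines the minimizers and whether they satisfy \eqref{eq:y}. By Markov's inequality, w.h.p.\ at least half of them do. We obtain a $(1/(2\log n))$-separated family of $e^{n\Theta(E')-o(n)}$ points $y$ satisfying \eqref{eq:y}.

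At a further cost $e^{o(n)}$, we may assume that the integers
\[
T_b=\big\lceil\sqrt n\,|\partial_b\Phi'(y)|+\log n\big\rceil,\qquad b\in W,
\]
are the same for the whole family. They satisfy $\sum_bT_b^2\lesssim n\varpi^{1.8}$.

\medskip\noindent\textbf{Step 6: the sieve.}
The marks have the following property w.h.p. Let $y,y'$ vanish at $b$, have norms in $[1,2C_1]$ and have coordinates at most $\tau$ in modulus. If $\min_\pm|y\pm y'|\ge1/(4\log n)$, then
\begin{equation}\label{eq:marks}
\sum_{K:\,bK\text{ marked}}(y^K-y'^K)^2\gtrsim\varpi .
\end{equation}
Indeed, the sum over all $K$ is $|y^{\otimes(p-1)}-y'^{\otimes(p-1)}|^2/(p-1)!-O(\tau^2)\ge c/\log^2n$. Each term is at most $4\tau^4$. By Chernoff's bound, \eqref{eq:marks} fails for a fixed pair with probability at most $\exp(-n^{3/2})$. A net argument makes it uniform.

Go through $b\in W$ in order. At step $b$, reveal the reserve on the sets that meet $W$ only in $b$. Put
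\[
t=\frac{\varpi^{1.1}}{T_b\sqrt n},\qquad D=2T_b^2\varpi^{-1.1},
\]
and let $\mu$ be the empirical law of $\partial_b\Phi(y)/t$ over the current family. The inequalities of Hoeffding and Markov give $\mu[-D,D]\ge1/2$, except with probability $n^{-3}$.

For each $y$, the bound \eqref{eq:marks} applies to all but at most two members $y'$. The uniform law has characteristic function of modulus at most $\exp(-c\min(s^2,1))$. Also $|y^K-y'^K|/(t\sqrt n)\le1$ for every $K$. As long as the family has at least $e^{cn}$ members, we get for $|\theta|\ge1$
\[
\E|\hat\mu(\theta)|^2\le2e^{-cn}+\exp\big(-n^{-o(1)}T_b^2\varpi^{-1.2}\big)\le\exp(-D\log^2n).
\]
By Lemma \ref{lem:sieve}, a fraction $\exp(-D\log^2n)$ of the family has $|\partial_b\Phi(y)|\le n^{-C_0}$. We keep these points. The sum of the losses $D\log^2n$ over $b\in W$ is $\lesssim n\varpi^{0.7}$, hence $o(n)$. So $e^{n\Theta(E')-o(n)}$ points survive, and each has $|\nabla\Phi(y)|\le n^{1-C_0}$.

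\medskip\noindent\textbf{Step 7: exact critical points.}
The variables $V'_I$ with $|I\cap W|=2$ are still unused. They do not affect $\nabla\Phi(y)$. Condition on everything else, and let $M$ be the Schur complement of the $W^c$ block in $\nabla^2\Phi(y)$. It has norm at most $n^C$. Its entries above the diagonal are independent and have densities at most $n^C$.

We follow the idea of \cite{FV}. Since $|W|\ge2$, the determinant is a nonzero polynomial in these entries, of degree at most two in each. For $i\ne j$,
\[
(M^{-1})_{ij}=\tfrac12\,\partial_{M_{ij}}\log|\det M| .
\]
This is at most the inverse distance from $M_{ij}$ to the roots of that polynomial. So with probability $1-o(1)$, all off-diagonal entries of $M^{-1}$ are at most $n^C$ in modulus, and all $|M_{ij}|\ge n^{-C}$. The identity $(MM^{-1})_{ji}=0$ then bounds the diagonal entries of $M^{-1}$ as well.

Hence w.h.p.\ at least half of the survivors satisfy $\|\nabla^2\Phi(y)^{-1}\|\le n^C$, with $C$ independent of $C_0$. Choose $C_0$ large and apply Remark \ref{rem:two}(b). We obtain $e^{n\Theta(E')-o(n)}$ distinct critical points $y$ of $\Phi$ with $|y|^p\ge E'-o(1)>E$ and $|y|_\infty\le2\tau$. Their projections to the sphere are distinct. This completes the proof of Theorem \ref{thm:2}.\qed

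\appendix
\section{Proofs of technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Put $P=\pm y_1\cdots y_p$, so that $y_i\phi_\pm(y)_i=y_i^2-P$. At a zero, all $y_i^2$ equal $P$. Hence $P=P^{p/2}$ and $P\in\{0,1\}$. The Jacobian is $\mathrm{Id}$ at $0$ and $2\,\mathrm{Id}-yy^{\mathsf T}$ at the other zeros. This gives the local statements.

Suppose that $|\phi_\pm(y)|\le1$ and $X=\max|y_i|\ge2$. Then $|P-X^2|\le X$, so every $y_i^2\ge X^2-2X$. Thus $(X^2-2X)^{p/2}\le X^2+X$, which bounds $X$. Compactness gives $\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
We use a dyadic decomposition of the kind found in \cite{FKS,SS}. Couplings below $n^{-2p}$ are negligible. Divide the others into $O(\log n)$ levels $t<|g_I|\le2t$. Fix a level, and let $\rho$ be its probability.

Consider a box $S_1\times\dots\times S_p$ with $|S_i|=s_i$. Let $e$ be the number of sets of this level that have an ordering in the box. Let $V$ be the maximum of the $p$-linear form of this level over vectors $v_i$ supported in $S_i$ with $|v_i|_\infty\le s_i^{-1/2}$. W.h.p., for all boxes and all nonempty $\mathcal H\subset[p]$,
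\begin{equation}\label{eq:box}
e\le2\rho n^p\prod_{i\in\mathcal H}\frac{s_i}n+C_2\max_{i\in\mathcal H}s_i\log n,\qquad
V\lesssim\frac{t\min\big(e,\sqrt{e\max_is_i}\big)}{\sqrt{s_1\cdots s_p}} .
\end{equation}
For the first bound, replace the sides outside $\mathcal H$ by $[n]$, and use Chernoff's bound and a union bound. For the second, note that the maximum is attained at multiples of sign vectors. Then use the triangle inequality, or Hoeffding's inequality for the signs of the couplings together with a union bound.

Take $\mathcal H=\{i:2C_2s_i\log n<e\}$. If $|\mathcal H|\ge p-1$, apply the first bound to the $p-1$ smallest sides. The second then gives $V^2\lesssim t^2\rho n\le n^{-\delta}$.

Now let $|\mathcal H|\le p-2$. The sides outside $\mathcal H$ have size $\gtrsim e$, so $e\lesssim n$ and
\begin{equation}\label{eq:V}
V\lesssim t\,z^{-(p-2)/2}\prod_{i\in\mathcal H}(e/s_i)^{1/2}
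\end{equation}
with $z=e$. If $e\le m$ and $p-2$ sides have size at least $m$, the same bound holds with $z=m$.

If $\mathcal H$ is empty, \eqref{eq:V} gives $V\lesssim n^{-\delta}(m/z)^{(p-2)/2}$. Otherwise \eqref{eq:box} and the tail assumption give $t^\alpha\lesssim m^{1+\nu}e^{-1}\prod_{\mathcal H}(s_i/n)$. Since $1\le s_i\le e$ on $\mathcal H$, we get
\[
V^\alpha\lesssim\Big(\frac mz\Big)^\nu\,\frac me\,\Big(\frac{e^{\omega/2}}n\Big)^{|\mathcal H|}.
\]
For $e\le m$ this is at most $(m/z)^\nu n^{-\delta}$. For $e>m$ it is $\lesssim n^{-\delta}$. Here we use $e\lesssim n$ when $\alpha\le2$, and $|\mathcal H|\alpha/2\le\nu$ when $\alpha>2$. Thus, for small $\sigma$,
\begin{equation}\label{eq:dich}
V\le n^{-2\sigma}\quad\text{if $e\ge mn^{-2\sigma}$, or if $p-2$ sides have size at least $m$.}
\end{equation}

By sorting its coordinates, any $v\in\B$ is a sum of $O(\log n)$ pieces, each supported in a set of some size $s$ and bounded by $2s^{-1/2}$. If $|v|_\infty\le m^{-1/2}$, we may take every $s\ge m$. This proves (ii).

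For (i), let $y$ be the output of one level on one choice of pieces, and let $y_{(s)}$ be its $s$th largest modulus. Suppose that $s>mn^{-2\sigma}$ and $y_{(s)}\ne0$. Complete the box with the $s$ largest coordinates of $y$. Then $e\ge s/p$, because each set contributes to at most $p$ coordinates. So for $s>pmn^{-2\sigma}$, \eqref{eq:dich} gives $y_{(s)}\le Cn^{-2\sigma}s^{-1/2}$. The remaining coordinates have norm $\lesssim n^{-2\sigma}$. Summing over levels and pieces proves (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
\emph{Nondegeneracy.} We first show that w.h.p.
\begin{equation}\label{eq:nd}
\|DF(x)^{-1}\|\le e^{n^3}\quad\text{at every zero }x\in\B.
\end{equation}
The $a_I$ have densities at most $n^C$, and we may assume that $|a_I|\le n^C$. A zero $x\ne0$ satisfies $|x|^2=p\sum a_Ix^I$. Hence $|x|\ge n^{-C}$, and some $I$ has $|x_i|\ge n^{-C}$ for all $i\in I$.

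Suppose that all other coordinates are below $n^{-C_3}$. The equations on $I$ then show that the $|x_i|$, $i\in I$, agree up to a factor $1+O(n^{C-C_3})$. The equation at $j\notin I$ gives
\[
\Big|\sum_{i\in I}\pm a_{(I\setminus i)\cup j}\Big|\le n^{C-C_3}.
\]
For large $C_3$, a union bound excludes this w.h.p. So we may assume that $|x_i|\ge n^{-C_3}$ on some set $P$ of $p+1$ coordinates.

Fix $P$ and a subset $K$ of size $p-1$. Condition on all couplings except the $n$ variables $a_{P\setminus l}$, $l\in P$, and $a_{jK}$, $j\notin P$. The map $F(x)$ is affine in these, with a block triangular coefficient matrix. One diagonal block is $-x^K\mathrm{Id}$. The other is $(-x^P\mathbf 1_{i\ne l}/(x_ix_l))_{i,l\in P}$. So the determinant is at least $n^{-Cn}$ in modulus, and $F(x)=0$ determines these $n$ couplings as a smooth function of $x$.

Where $|\det DF(x)|\le e^{-n^2}$, the Jacobian of this function is at most $n^{Cn}e^{-n^2}$. By the area formula, a zero of this kind exists with probability at most $n^{Cn}e^{-n^2}$. Summing over $P$ and using $\|DF\|\le n^C$ proves \eqref{eq:nd}.

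\emph{Covering.} By (ii), the part of $Z$ in a ball of radius $r$ centered in $Z$ is covered by $(17n)^d$ balls of radius $r/2$ centered in $Z$. Iterating, $Z$ is covered by $\exp(Cd\log^2n)$ balls of radius $r_0=n^{-C_4}$ centered in $Z$, for any fixed $C_4$. It remains to show that such a ball, with center $x_0$, contains at most $n^{Cd}$ points of $Z$.

\emph{Local count.} Let $P_0$ be the spectral projection of $DF(x_0)$ for $(-c_0,c_0)$, and put $\tilde F(x)=F(x)+P_0(x-x_0)$. Then $\|D\tilde F(x_0)^{-1}\|\le1/c_0$, and the second derivatives are at most $n^C$ on a complex neighborhood. For large $C_4$, the map $\tilde F$ therefore has a bounded holomorphic local inverse on the complex ball of radius $2r_0$. Each zero $x$ with $|x-x_0|\le r_0$ equals $\tilde F^{-1}(w)$, where $w=P_0(x-x_0)$.

Let $\mathcal P$ be the Taylor polynomial of degree $n^4$ of $\tilde F^{-1}$, restricted to the range of $P_0$. By Cauchy's estimate its error is $O(2^{-n^4})$ for $|w|\le r_0$. So each such $w$ belongs to
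\[
\mathcal W=\{w\in\operatorname{ran}P_0:\ |w|^2\le r_0^2,\ |F(\mathcal P(w))|^2\le e^{-8n^3}\}.
\]
By \eqref{eq:nd}, $|F|\ge e^{-3n^3}/2$ on the sphere of radius $e^{-2n^3}$ around any $x\in Z$. There is also no other zero within twice that radius. The image under $\mathcal P$ of a connected component of $\mathcal W$ cannot cross this sphere. Thus distinct points of $Z$ give distinct components.

Milnor's theorem \cite[Theorem 3]{Mil} says that a subset of $\R^{d'}$ defined by weak polynomial inequalities of total degree $T$ has at most $\frac12(2+T)(1+T)^{d'-1}$ components. Here $d'\le d$ and $T\le Cn^4$, which gives the bound $n^{Cd}$. If $d'=0$, the only zero in the ball is $x_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sieve}]
Let $\epsilon=n^{-C_0}$, and let $\psi$ be the triangular probability density on $[-\epsilon/2,\epsilon/2]$. Then $0\le\hat\psi\le1$ and $\int\hat\psi=4\pi/\epsilon$. Let $\psi_0$ be the part of $\mu*\psi$ with frequencies in $[-1,1]$. All derivatives of $\psi_0$ are bounded by one. By the hypothesis and Markov's inequality, with probability at least $1-n^{-3}$,
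\[
\sup|\mu*\psi-\psi_0|\le\exp(-\tfrac13D\log^2n).
\]

If $\mu[-D,D]\ge1/2$, then $\psi_0(z)\ge1/(7D)$ for some $|z|\le2D$. Interpolate $\psi_0$ at $q=\lceil20D\rceil$ equally spaced nodes $z_j$ in $[-\epsilon/2,\epsilon/2]$. Lagrange's formula with remainder gives
\[
\frac1{7D}\le q\Big(\frac{3Dq}\epsilon\Big)^q\max_j|\psi_0(z_j)|+\frac{(3D)^q}{q!}.
\]
The last term is at most $2^{-q}$. Hence $(\mu*\psi)(z_j)\ge\exp(-CD\log n)$ at some node. Finally, $(\mu*\psi)(z_j)\le(2/\epsilon)\mu[-\epsilon,\epsilon]$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABL} A. Aggarwal, C. Bordenave and P. Lopatto, Mobility edge for L\'evy matrices, arXiv:2210.09458.
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v{C}ern\'y, Random matrices and complexity of spin glasses, \emph{Comm. Pure Appl. Math.} 66 (2013), 165--201.
\bibitem{ABP} A. Auffinger, G. Ben Arous and S. P\'ech\'e, Poisson convergence for the largest eigenvalues of heavy tailed random matrices, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 589--610.
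\bibitem{BI} R. Bonnin and A. Imbert, Spectral aspects of random heavy-tailed tensors, arXiv:2607.24695.
\bibitem{BG} C. Bordenave and A. Guionnet, Localization and delocalization of eigenvectors for heavy-tailed random matrices, arXiv:1201.1862.
\bibitem{CLS} W.-K. Chen, T.-L. Lu and A. Sen, Universality of annealed complexity in the spherical pure $p$-spin model, arXiv:2610.23701.
\bibitem{CB} P. Cizeau and J.-P. Bouchaud, Theory of L\'evy matrices, \emph{Phys. Rev. E} 50 (1994), 1810--1822.
\bibitem{FV} B. Farrell and R. Vershynin, Smoothed analysis of symmetric random matrices with continuous distributions, arXiv:1212.3531.
\bibitem{FKS} J. Friedman, J. Kahn and E. Szemer\'edi, On the second eigenvalue of random regular graphs, \emph{Proc. 21st ACM STOC} (1989), 587--598.
\bibitem{GZ} A. Guionnet and O. Zeitouni, Concentration of the spectral measure for large matrices, \emph{Electron. Commun. Probab.} 5 (2000), 119--136.
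\bibitem{K1} T. Kim, Heavy-tailed mixed $p$-spin spherical model: breakdown of ultrametricity and failure of the Parisi formula, arXiv:2506.23987.
\bibitem{K2} T. Kim, A sharp universality dichotomy for the free energy of spherical spin glasses, arXiv:2601.08599.
\bibitem{K3} T. Kim, Regularized bulk universality versus bounded-disorder nonuniversality for annealed complexity of spherical $p$-spin landscapes, arXiv:2607.27613.
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{Mil} J. Milnor, On the Betti numbers of real varieties, \emph{Proc. Amer. Math. Soc.} 15 (1964), 275--280.
\bibitem{Rob} E. Robeva, Orthogonal decomposition of symmetric tensors, \emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 86--102.
\bibitem{SS} M. Sawhney and M. Sellke, Free energy universality of spherical spin glasses, arXiv:2408.13701.
\bibitem{Sos} A. Soshnikov, Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails, \emph{Electron. Commun. Probab.} 9 (2004), 82--91.
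\bibitem{Sub} E. Subag, The complexity of spherical $p$-spin models---a second moment approach, \emph{Ann. Probab.} 45 (2017), 3385--3450.
\end{thebibliography}

\end{document}
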